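# On the least order of a semidefinite representation for sums of the largest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sum of the $\kappa$ largest eigenvalues of a real symmetric $n$ by $n$ matrix is the support function of the set $\{U: 0\le U\le I,\ \mathrm{tr}(U)=\kappa\}$, which is described by matrix inequalities of total order $2n$. This paper asks whether auxiliary variables can lower that order. Put $\ell=\min\{\kappa,n-\kappa\}$. It is shown that they cannot when $n\ge 85$ and $\ell\ge\log_2(2n)$. For every $n$ and every $\ell\ge1$ they can save at most $\max\{5,2^{2-\ell}n\}$, and for $\ell=2$ the order is at least $5n/4$. For every $n$, the least order for the spectral norm and for the nuclear norm of real $n$ by $n$ matrices, symmetric or not, is exactly $2n$.

**Key words:** eigenvalue sum, Fantope, semidefinite representation, positive semidefinite rank, spectral norm, nuclear norm.

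**Short title:** Representing sums of eigenvalues

## 1 Introduction

For a real symmetric matrix $A$ of order $n$, write $f_\kappa(A)$ for the sum of its $\kappa$ largest eigenvalues and $g_\kappa(A)$ for the sum of the $\kappa$ largest moduli of its eigenvalues. Overton and Womersley (1993) based their optimality conditions for $f_\kappa$ on the formula

$$f_\kappa(A)=\max_{U\in\Phi_{n,\kappa}}\langle A,U\rangle,\qquad \Phi_{n,\kappa}=\{U:0\le U\le I,\ \mathrm{tr}(U)=\kappa\}. \tag{1.1}$$

The set $\Phi_{n,\kappa}$ is now often called the Fantope. The dual form of (1.1) is

$$f_\kappa(A)\le t\iff \exists\, Z,\delta:\quad Z\ge0,\quad Z+\delta I\ge A,\quad \mathrm{tr}(Z)+\kappa\delta=t. \tag{1.2}$$

This is the usual way of putting $f_\kappa$ into a semidefinite program; see Nesterov and Nemirovskii (1994) and Alizadeh (1995).

Both formulas use two inequalities of order $n$. Overton and Womersley pointed out that $U\le I$ is redundant for $\kappa=1$, and that its omission for larger $\kappa$ invalidates a result of Fletcher (1985). It is natural to ask what this second inequality really costs. Given $U\ge 0$ and the trace condition, might it be enforced by something smaller?

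A *semidefinite representation of order $d$* of a convex set $\Omega$ is a description

$$\Omega=\{x: M(x,y)\ge0\ \text{for some } y\}, \tag{1.3}$$

where $M$ is an affine map from an affine space of pairs $(x,y)$ to the real symmetric matrices of order $d$. Thus auxiliary variables and linear equations are free, and the orders of separate inequalities are added. No symmetry or block structure is assumed. Let $s(\Omega)$ be the least such $d$. For a convex function $f$, let $s(f)$ be the least order for its epigraph.

Let $1\le\kappa\le n-1$ and $\ell=\min\{\kappa,n-\kappa\}$. The main result, proved in Section 3, is that

$$s(\Phi_{n,\kappa})=s(f_\kappa)=2n\qquad\text{if } n\ge85 \text{ and } \ell\ge\log_2(2n). \tag{1.4}$$

Without these two restrictions it is shown that

$$2n-\max\{5,\,2^{2-\ell}n\}\ \le\ s(\Phi_{n,\kappa})\ \le\ s(f_\kappa)\ \le\ 2n, \tag{1.5}$$

and that $s(\Phi_{n,\kappa})\ge 5n/4$ when $\ell=2$.

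Some restriction in (1.4) is necessary. Indeed $f_\kappa(A)$ is the largest eigenvalue of the $\kappa$th additive compound of $A$, so $s(f_\kappa)\le\binom n\kappa$. This gives order $n$ when $\ell=1$, and order $6$ when $(n,\kappa)=(4,2)$. The exact value for $\ell\ge2$ outside the range of (1.4) is not determined here.

Section 4 shows that, for every $n$,

$$s(g_1)=s(g_n)=2n. \tag{1.6}$$

It follows that the standard representations of the spectral and nuclear norms of real square matrices have the least possible order. For $g_\kappa$ in the range of (1.4), only $2n\le s(g_\kappa)\le 3n$ is obtained.

The quantity $s(\Omega)$ is the positive semidefinite rank of Gouveia, Parrilo and Thomas (2013); see Fawzi et al. (2022) for a survey. The earlier lower bounds known to us do not exceed $n$ for $\Phi_{n,\kappa}$, so they do not detect the second inequality. Counting dimensions or chains of faces gives $n$, and the degree bound of Fawzi and Safey El Din (2018) gives at most $\sqrt n$. Li and Shu (2026) bound $s(\Omega)$ below by twice the square root of the dimension of the set of extreme points, which here gives $2\sqrt{\kappa(n-\kappa)}$. For the spectral norm ball of square matrices their bound is about $\sqrt2\,n$.

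When auxiliary variables are forbidden, Saunderson, Parrilo and Willsky (2015) showed that the spectral norm ball needs order $2n$. Such variables can matter greatly, however. Li and Shu show that they reduce the least order for the Euclidean ball in $\mathbf R^n$, $n\ge2$, from $n$ to $\lceil2\sqrt{n-1}\,\rceil$.

The closest analogue of (1.4) is polyhedral. The diagonal matrices in $\Phi_{n,\kappa}$ form a hypersimplex. Grande, Padrol and Sanyal (2018) proved that it needs $2n$ linear inequalities, even with auxiliary variables, when $n\ge6$ and $\ell\ge2$. We borrow the outline of their induction: either passing to a face lowers the size by two, or the representation is special enough for a direct argument. The direct argument has to be different here, since the hypersimplex has a semidefinite representation of order $n$ (Gouveia, Robinson and Thomas (2013)).

## 2 Notation

We write

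1. $\mathcal S_n$ for the real symmetric matrices of order $n$, with $\langle A,B\rangle=\mathrm{tr}(AB)$;
2. $\mathcal G_n$ for the set of all orthogonal projections on $\mathbf R^n$;
3. $\mathcal G_{a,b}$ for those of rank $a$ and nullity $b$, where $n=a+b$;
4. $\Theta_n$ for the matrix interval $\{U\in\mathcal S_n:0\le U\le I\}$.

Vector norms are Euclidean, and $\Omega^\circ$ is the polar of $\Omega$.

If $\Omega$ in (1.3) is bounded, then $x$ is an affine function of $M(x,y)$. For convex bodies, (1.3) is therefore equivalent to being a linear image of an affine section of the semidefinite cone of order $d$. The following is contained in Gouveia, Parrilo and Thomas (2013, Remark 2.3, Theorem 2.4 and Corollary 2.6).

**Lemma 2.1** *Let $\Omega$ be compact and convex, with $0$ in its interior. Then $s(\Omega)$ is the least $d$ for which there are maps $X$ on $\Omega$ and $Y$ on $\Omega^\circ$, with positive semidefinite values in $\mathcal S_d$, such that $1-\langle x,y\rangle=\langle X(x),Y(y)\rangle$. In particular $s(\Omega)=s(\Omega^\circ)$.*

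Taking an affine section does not increase $s$. For $1\le\kappa\le n-1$, the section $\mathrm{tr}(A)=0$, $t=1$ of the epigraph of $f_\kappa$ is the polar of $\Phi_{n,\kappa}-(\kappa/n)I$ within the traceless matrices. With (1.2) this gives

$$s(\Phi_{n,\kappa})\le s(f_\kappa)\le 2n. \tag{2.1}$$

**Lemma 2.2** *Let $a,b\ge1$ and $M\in\mathcal S_n$. If $\langle M,P\rangle$ is constant on $\mathcal G_{a,b}$, then $M$ is a multiple of $I$. If $\langle M,I-P\rangle=0$ on $\mathcal G_{a,b}$, then $M=0$.*

**Proof:** In either case all sums of $a$ eigenvalues of $M$ agree, so $M=cI$. In the second case $cb=0$. ∎

## 3 Representing the sum of the largest eigenvalues

Section 3.1 replaces a representation by a space of functions from which certain sums of squares can be formed. Section 3.2 differentiates these sums, and Section 3.3 bounds the ranks of the derivatives. Section 3.4 treats sums with a single term. The main theorems are in Section 3.5, and the case $\ell=2$ is in Section 3.6.

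### 3.1 Models

Let $\mathcal G$ be $\mathcal G_{a,b}$ or $\mathcal G_n$, and let $\Sigma$ be a finite-dimensional linear space of functions from $\mathcal G$ to a Euclidean space. The functions need not be continuous. A *sum of squares from $\Sigma$* is a function $P\mapsto\sum_i\|\psi_i(P)\|^2$ with finitely many $\psi_i\in\Sigma$.

Call such a space $\mathcal M$ a *model on $\mathcal G$* if, for every $w\in\mathbf R^n$, both $\|Pw\|^2$ and $\|(I-P)w\|^2$ are sums of squares from $\mathcal M$. Replacing $P$ by $I-P$ turns a model on $\mathcal G_{a,b}$ into a model on $\mathcal G_{b,a}$.

**Lemma 3.1** *For $1\le\kappa\le n-1$ there is a model on $\mathcal G_{\kappa,n-\kappa}$ of dimension at most $s(\Phi_{n,\kappa})$. There is a model on $\mathcal G_n$ of dimension at most $s(\Theta_n)$.*

**Proof:** Apply Lemma 2.1 to a translate of $\Phi_{n,\kappa}$ or $\Theta_n$, within its affine hull. Every nonnegative affine function on the set then has the form $U\mapsto\langle X(U),Y\rangle$ with $Y\ge0$. This includes $w^TUw$ and $w^T(I-U)w$. Writing $Y=\sum_i z_iz_i^T$ shows that the functions $P\mapsto X(P)^{1/2}z$, $z\in\mathbf R^d$, form a model. ∎

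From now on $a,b\ge 1$ unless a restriction produces a single projection. For unit vectors $v$ and $u$ put

$$F_0(v)=\{P\in\mathcal G:Pv=0\},\qquad F_1(u)=\{P\in\mathcal G:Pu=u\}.$$

Regard their elements as projections on $v^\perp$ and $u^\perp$. The two sets are then copies of $\mathcal G_{a,b-1}$ and $\mathcal G_{a-1,b}$, or both of $\mathcal G_{n-1}$.

Restricting the functions of a model to either set gives another model. The dimension falls by at least one, since the terms of a sum of squares for $\|Pv\|^2$ vanish on $F_0(v)$ and are not all zero, and likewise for $F_1(u)$.

Define $\rho(P)=\dim\{\psi(P):\psi\in\mathcal M\}$. This is at least one, and it is unchanged by restriction to a set containing $P$.

**Lemma 3.2** *If $\mathcal M$ is a model on $\mathcal G_{a,b}$ and $P\in\mathcal G_{a,b}$, then $\dim\mathcal M\ge n-1+\rho(P)\ge n$.*

**Proof:** Restrict successively at $a-1$ orthonormal vectors in the range of $P$, and then at $b$ orthonormal vectors in its kernel. Each of these $n-1$ steps lowers the dimension. Only the point $P$ remains, and the final space has dimension $\rho(P)$. ∎

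**Lemma 3.3** *Let $\Sigma$ be a space of functions on $\mathcal G_{a,b}$ and $E$ a subspace of $\mathbf R^n$. If $\|(I-P)w\|^2$ is a sum of squares from $\Sigma$ for every $w\in E$, then $\dim\Sigma\ge\dim E$.*

**Proof:** Let $e=\dim E$ and $d=\dim\Sigma$. By Lemma 2.2 the functions $\langle ww^T,I-P\rangle$, $w\in E$, span a space of dimension $e(e+1)/2$. This lies in the span of the $d(d+1)/2$ pointwise inner products of a basis of $\Sigma$. ∎

### 3.2 Differentiating the sums of squares

The terms in the sums of squares may be chosen to depend smoothly on $w$ near most points. Generic smoothness of semialgebraic maps was used in a similar way by Fawzi (2021), to show that certain sets have no representation at all.

**Lemma 3.4** *Let $\mathcal M$ be a model on $\mathcal G$. There is a dense open subset of the unit sphere, whose points will be called regular, and there are locally constant positive integer functions $\sigma,\tau$ on it, with the following properties.*

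*On a conical neighbourhood of each regular $v$ there are $C^2$ maps $\beta_1,\dots,\beta_{\sigma(v)}$ into $\mathcal M$ such that*

$$\sum_i\|\beta_i(w)(P)\|^2=\|Pw\|^2\qquad(P\in\mathcal G). \tag{3.1}$$

*On a conical neighbourhood of each regular $u$ there are $C^2$ maps $\gamma_1,\dots,\gamma_{\tau(u)}$ into $\mathcal M$ such that*

$$\sum_i\|\gamma_i(w)(P)\|^2=\|(I-P)w\|^2\qquad(P\in\mathcal G). \tag{3.2}$$

*In each family the maps are positively homogeneous of degree one and have linearly independent values.*

**Proof:** Fix a basis $\psi_1,\dots,\psi_d$ of $\mathcal M$, and let $X(P)$ be the Gram matrix of $\psi_1(P),\dots,\psi_d(P)$. For each unit $w$ there is $Y\ge0$ with $\langle Y,X(P)\rangle=w^TPw$ for all $P$. These equations are linear in the pair $(X(P),P)$, so finitely many of them imply the rest. The set of such pairs $(w,Y)$ is therefore semialgebraic.

Hence there is a semialgebraic selection $Y(w)$, and on a dense open set it is $C^2$ and has locally constant rank $\sigma$ (van den Dries (1998), Chapters 6 and 7). Let $v$ be in this set, and let the columns of $Q$ be a basis for the range of $Y(v)$. Near $v$ we have $Y=ZZ^T$ with $Z=YQ(Q^TYQ)^{-1/2}$. Put $\beta_i=\sum_jZ_{ji}\psi_j$ and extend homogeneously.

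The maps $\gamma_i$ are obtained in the same way. The regular set is the intersection of the two dense open sets. ∎

Orthonormal frames consisting of regular vectors are dense among all orthonormal frames of a given length, since the map from a frame to any one of its vectors is open.

Let $v$ and $u$ be regular. Restriction to $F_0(v)$ annihilates the independent functions $\beta_i(v)$, so it lowers the dimension by at least $\sigma(v)$. Restriction to $F_1(u)$ lowers it by at least $\tau(u)$.

Write $B_i=d\beta_i(v)$ and $C_i=d\gamma_i(u)$. These are linear maps from $\mathbf R^n$ to $\mathcal M$, and homogeneity gives $B_iv=\beta_i(v)$ and $C_iu=\gamma_i(u)$. Evaluate (3.1) at $v+tw$ with $P\in F_0(v)$, divide by $t^2$ and let $t\to0$. Doing the same with (3.2), we obtain for all $w\in\mathbf R^n$

$$\sum_i\|(B_iw)(P)\|^2=\|Pw\|^2\qquad (P\in F_0(v)), \tag{3.3}$$

$$\sum_i\|(C_iw)(P)\|^2=\|(I-P)w\|^2\qquad (P\in F_1(u)). \tag{3.4}$$

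By (3.4), the map $w\mapsto((C_iw)(P))_i$ is injective on the kernel of $P$. So on $\mathcal G_{a,b}$

$$\rho(P)\ge b/\tau(u)\qquad(P\in F_1(u)). \tag{3.5}$$

When $\sigma(v)=1$ or $\tau(u)=1$, the subscript $i$ is omitted.

### 3.3 A rank estimate

The next proof iterates the maximal rank argument of Flanders (1962). The same argument underlies the factor of two between commutative and noncommutative rank (Fortin and Reutenauer (2004)).

**Lemma 3.5** *Let $m=a+b$. Let $C_1,\dots,C_\tau$ be linear maps from $\mathbf R^m$ to a space of functions on $\mathcal G_{a,b}$, with $\sum_i\|(C_iw)(P)\|^2=\|(I-P)w\|^2$ for all $w$ and $P$. For each $p\ge0$ there are linear combinations $D_1,\dots,D_p$ of the $C_i$ such that*

$$\dim(\mathrm{im}\,D_1+\dots+\mathrm{im}\,D_p)\ \ge\ \begin{cases}m&\text{if }\tau\le p,\\ m-\lfloor m/2^p\rfloor&\text{otherwise.}\end{cases}$$

**Proof:** By Lemma 3.3, every subspace $E\subseteq\mathbf R^m$ satisfies

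$$\dim(C_1E+\dots+C_\tau E)\ge\dim E. \tag{3.6}$$

Taking $E=\mathbf R^m$ settles the first case.

For the second, suppose that the images chosen so far span a space $\Sigma$ of dimension $m-e$, with $e>0$. Choose a combination $D$ whose rank $r$ modulo $\Sigma$ is maximal, and let $E=D^{-1}(\Sigma)$. Then $\dim E=m-r$.

We claim that $C_iE\subseteq\Sigma+\mathrm{im}\,D$ for each $i$. Suppose that $w\in E$ violates this, and take $z_1,\dots,z_r$ whose images under $D$ are independent modulo $\Sigma$. For small $t\neq0$, the images of $z_1,\dots,z_r,w/t$ under $D+tC_i$ are independent modulo $\Sigma$. This contradicts the choice of $D$.

Now (3.6) gives $m-r\le m-e+r$, so $r\ge e/2$. Each new map therefore at least halves the integer $e$, which is initially $m$. ∎

### 3.4 Sums with one term

**Lemma 3.6** *Let $\mathcal M$ be a model on $\mathcal G_{a,b}$ with $a,b\ge2$. Let $u,v$ be orthonormal regular vectors with $\sigma(v)=1$. Then*

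$$\dim\mathcal M\ge 2n-2+\tau(u)-\varepsilon,$$

*where $\varepsilon=0$ if $\tau(u)\le a-2$, and $\varepsilon=\lfloor(n-2)/2^{a-2}\rfloor$ otherwise.*

**Proof:** Let $L=\{u,v\}^\perp$. The set $F=F_0(v)\cap F_1(u)$ is a copy of $\mathcal G_{a-1,b-1}$ on $L$. By (3.4), Lemma 3.5 applies to the maps $w\mapsto(C_iw)|_F$ on $L$. Take $p=a-2$, let $D_1,\dots,D_p$ be the resulting combinations of the $C_i$, and put

$$\Sigma=\mathrm{span}\{\gamma_i(u)\}+D_1L+\dots+D_pL\ \subseteq\ \mathcal M.$$

Restriction to $F$ annihilates the $\tau(u)$ independent functions $\gamma_i(u)$, and maps $\Sigma$ onto a space of dimension at least $n-2-\varepsilon$. Thus $\dim\Sigma\ge\tau(u)+n-2-\varepsilon$. It remains to show that $Bw\in\Sigma$ implies $w=0$, for then $\dim\mathcal M\ge n+\dim\Sigma$.

Suppose that $Bw=\sum_ic_i\gamma_i(u)+\sum_jD_jw_j$ with $w_j\in L$. By (3.2) and (3.4), $Bw$ vanishes at every $P$ whose range contains the $a-1$ vectors $u,w_1,\dots,w_p$. There is room in that range for one more vector.

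Write $w=w'+\lambda v$ with $w'\perp v$. First choose $P$ so that its range also contains $w'$ and $Pv=0$. Then (3.3) gives $w'=0$, and so $Bw=\lambda\beta(v)$. Next choose $P$ so that its range also contains $v$. Then (3.1) gives $\lambda=0$. ∎

If $\tau(u)=1$, this bound is at best $2n-1$. Second derivatives supply the missing dimension. Call $(a,b)$ *admissible* if

$$\min\{a,b\}\ge6\qquad\text{and}\qquad a+b\le2^{\min\{a,b\}}.$$

**Lemma 3.7** *Let $\mathcal M$ be a model on $\mathcal G_{a,b}$, with $(a,b)$ admissible. If $\sigma$ or $\tau$ takes the value $1$, then $\dim\mathcal M\ge2n$.*

**Proof:** By symmetry assume that $\sigma$ takes the value $1$. Suppose that $\dim\mathcal M<2n$, and let $u,v$ be any orthonormal regular vectors with $\sigma(v)=1$.

Lemma 3.6 excludes $2\le\tau(u)\le a-2$. It also excludes $\tau(u)\ge a-1$, since then $\tau(u)\ge5$ and $\varepsilon\le3$. Hence $\tau(u)=1$.

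As $\dim\mathcal M<2n$, there is a pair $(w,z)\neq(0,0)$ with $Bw=Cz$. On $F_0(v)\cap F_1(u)$, equations (3.3) and (3.4) give $\|Pw\|=\|(I-P)z\|$. Write $P=uu^T+P'$, and let $w_L,z_L$ be the components of $w,z$ in $L=\{u,v\}^\perp$. The equality becomes

$$\langle w_Lw_L^T+z_Lz_L^T,\,P'\rangle=(v^Tz)^2+\|z_L\|^2-(u^Tw)^2.$$

By Lemma 2.2, the matrix $w_Lw_L^T+z_Lz_L^T$ is a multiple of the identity on $L$. Its rank is at most $2<\dim L$, so it is zero. Therefore $w=\alpha u+\lambda v$ and $z=\pm\alpha v+\mu u$ for some scalars $\alpha,\lambda,\mu$, and

$$\alpha Bu+\lambda\beta(v)=\pm\alpha Cv+\mu\gamma(u). \tag{3.7}$$

Evaluate (3.7) at a $P$ whose range contains $u$ and $v$. The right side vanishes, and $\beta(v)(P)$ is a unit vector. Differentiating (3.1) shows that its inner product with $(Bu)(P)$ is $u^TPv=0$. Thus $\lambda=0$. Moreover $\alpha\neq0$, since otherwise (3.7) would give $\mu=0$ as well. Since $\gamma(u)$ vanishes on $F_1(u)$, we conclude that

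$$d\beta(v)u=\pm Cv\qquad\text{on }F_1(u). \tag{3.8}$$

Keep $u$ fixed. Equation (3.8) also holds with $v$ replaced by any nearby unit vector orthogonal to $u$. The sign is locally constant, because both sides are continuous in $v$ and $Cv$ is not zero on $F_1(u)$. Differentiating in a direction $w\perp u,v$ gives $d^2\beta(v)(u,w)=\pm Cw$ on $F_1(u)$. With $H=d^2\beta(v)$, it follows that

$$\|H(u,w)(P)\|=\|(I-P)w\|\qquad\text{if }Pu=u,\quad w\perp u,v. \tag{3.9}$$

On the other hand, (3.1) shows that $\beta(\cdot)(P)$ vanishes on the kernel of $P$. Hence

$$H(u,w)(P)=0\qquad\text{if }Pv=Pu=Pw=0. \tag{3.10}$$

Now choose orthonormal regular vectors $v,u_1,u_2,u_3$ with $\sigma(v)=1$. Suppose that $\sum_{j=1}^3H(u_j,w_j)=0$, where each $w_j$ is orthogonal to all four vectors. Since $b\ge6$, there is a $P$ which fixes $u_1$ and annihilates $v,u_2,u_3,w_1,w_2,w_3$. By (3.9) and (3.10), evaluation at this $P$ gives $w_1=0$. Similarly $w_2=w_3=0$.

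Thus $\dim\mathcal M\ge3(n-4)$. As $n\ge12$, this is at least $2n$, a contradiction. ∎

### 3.5 The least order

**Theorem 3.8** *Let $1\le\kappa\le n-1$ and $\ell=\min\{\kappa,n-\kappa\}$. Then*

$$2n-\max\{5,2^{2-\ell}n\}\le s(\Phi_{n,\kappa})\le s(f_\kappa)\le2n.$$

**Proof:** By (2.1) and Lemma 3.1, it suffices to show that every model on $\mathcal G_{a,b}$ with $1\le a\le b$ satisfies

$$\Delta:=2n-\dim\mathcal M\le\max\{5,2^{2-a}n\}.$$

We use induction on $n$. For $a\le2$ the claim follows from Lemma 3.2, so let $a\ge3$.

If $\sigma$ takes the value $1$, choose orthonormal regular $u,v$ with $\sigma(v)=1$. Lemma 3.6 gives $\Delta\le1$ when $\tau(u)\le a-2$. Otherwise $\tau(u)\ge2$, and it gives $\Delta\le\varepsilon\le2^{2-a}n$.

If $\sigma\ge2$ everywhere, restrict to $F_0(v)$ for a regular $v$. The resulting model on $\mathcal G_{a,b-1}$ has a value of $\Delta$ at least as large. When $a<b$, the induction hypothesis gives the claim at once. When $a=b$, it gives $\Delta\le\max\{5,2^{3-a}(2a-1)\}$ after exchanging the two indices, and this equals $5$ for all $a\ge3$. ∎

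**Theorem 3.9** *If $n\ge85$ and $\min\{\kappa,n-\kappa\}\ge\log_2(2n)$, then $s(\Phi_{n,\kappa})=s(f_\kappa)=2n$.*

**Proof:** It suffices to show that $\dim\mathcal M\ge2n$ for every model on $\mathcal G_{a,b}$ with $\log_2(2n)\le a\le b$. Here $a\ge8$ and $b\ge43$, and both $(a,b)$ and $(a-1,b)$ are admissible.

Choose a regular $u$ and put $\tau_0=\tau(u)$. By Lemma 3.7 we may assume that $\tau_0\ge2$. Restrict to $F_1(u)$. This lowers the dimension by at least $\tau_0$, and by (3.5) every remaining projection satisfies $\rho(P)\ge b/\tau_0$.

Now repeat the following step as long as the current pair $(a',b')$ is admissible.

- If $\sigma$ or $\tau$ takes the value $1$ for the current model, stop. By Lemma 3.7 that model has dimension at least $2(a'+b')$. Each earlier restriction lowered the dimension by at least two, so $\dim\mathcal M\ge2n$.
- Otherwise restrict at a regular vector so as to reduce the larger of $a'$ and $b'$, or either one if they are equal. This lowers the dimension by at least two.

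Reducing the larger of two unequal entries preserves admissibility. So does passing from $(c,c)$ to $(c,c-1)$ for $c\ge7$, since $2c-1\le2^{c-1}$. Hence, if the first alternative never occurs, the process passes through $(6,6)$ and ends with $a'+b'=11$. It has then made $n-12$ restrictions after the first.

Applying Lemma 3.2 to the final model gives

$$\dim\mathcal M\ \ge\ \tau_0+2(n-12)+10+\frac b{\tau_0}\ \ge\ 2n-14+2\sqrt{43}\ >\ 2n-1.$$

Since the dimension is an integer, it is at least $2n$. ∎

**Remark:** The two hypotheses have different origins. The logarithm comes from Lemma 3.5, where each further vector in the range of $P$ halves the deficit. The bound $n\ge85$ allows (3.5) to make up for the last few restrictions, where Lemma 3.7 is unavailable. Neither threshold is claimed to be best possible.

### 3.6 The sum of two eigenvalues

For $\ell=2$, Theorem 3.8 gives only the lower bound $n$. The second inequality in (1.1) still costs a fixed proportion of $n$.

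**Theorem 3.10** *If $n\ge4$ and $\kappa\in\{2,n-2\}$, then $s(\Phi_{n,\kappa})\ge5n/4$.*

**Proof:** We show by induction on $n$ that every model $\mathcal M$ on $\mathcal G_{2,n-2}$ has dimension at least $5n/4$. Let $v$ be regular, and let $\mathcal M'$ be the restriction to $F_0(v)$. If $\sigma(v)\ge2$, then $\dim\mathcal M\ge2+\dim\mathcal M'$. The claim follows from Lemma 3.2 for $n=4$, and from the induction hypothesis for $n>4$.

Suppose that $\sigma(v)=1$. By (3.3) there is a linear map $B:\mathbf R^{n-1}\to\mathcal M'$ with $\|(Bw)(P)\|=\|Pw\|$ for all $w$ and all $P\in\mathcal G_{2,n-3}$. This map is injective.

Near a regular vector $u_0$ of $\mathcal M'$, use the maps $\gamma_i$ of that model to define

$$G(u,c)=\sum_{i=1}^{\tau}c_i\gamma_i(u),\qquad u\in\mathbf R^{n-1},\ c\in\mathbf R^\tau.$$

The image of $dG(u_0,c)$ contains the image of $\sum_ic_iC_i$. It also contains $\gamma_1(u_0)$, which vanishes on $F_1(u_0)$. Lemma 3.5 on $F_1(u_0)$, with $p=1$, therefore shows that for some $c$ the rank of $dG(u_0,c)$ is at least $1+(n-2)/2=n/2$.

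Move to a nearby point $x_0$ where this bound still holds and the rank $r$ of $dG$ modulo $\mathrm{im}\,B$ is locally constant. By the constant rank theorem there is a submanifold $N$ through $x_0$, of codimension $r$, on which

$$G(x)=G(x_0)+Bh(x),$$

where $h$ is a differentiable map into $\mathbf R^{n-1}$ and $h(x_0)=0$.

Let $x=(u,c)$ and $x'=(u',c')$ lie in $N$, and choose $P$ whose range contains $u$ and $u'$. Both $G(x)$ and $G(x')$ vanish at $P$. Hence $P(h(x)-h(x'))=0$, and so $u^Th(x)=u^Th(x')$. Taking $x'=x_0$ shows that the common value is zero.

Thus all values of $h$ are orthogonal to all the first components $u$ of points of $N$. These components span a space of codimension at most $r$ in $\mathbf R^{n-1}$, so $h$ takes its values in a space of dimension at most $r$. Consequently $dG(x_0)$ has rank at most $r$ on the tangent space of $N$, and at most $2r$ in all. It follows that $r\ge n/4$, and

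$$\dim\mathcal M\ge1+\dim\mathcal M'\ge1+(n-1)+r\ge5n/4.\qquad ∎$$

## 4 Representing sums of eigenvalue moduli

The function $g_\kappa$ is a norm on $\mathcal S_n$. The extreme cases are the spectral radius $g_1$ and its dual, the nuclear norm $g_n$. Section 4.1 settles these two cases, and Section 4.2 gives bounds for the others.

### 4.1 The spectral and nuclear norms

Projections of all ranks are now available, and a topological argument takes the place of Sections 3.3 and 3.4.

**Lemma 4.1** *Every model $\mathcal M$ on $\mathcal G_n$ has dimension at least $2n$.*

**Proof:** For $n=1$, the model contains a nonzero function vanishing at $P=0$ and another vanishing at $P=1$. These are independent.

Let $n\ge2$. If restriction to some $F_0(v)$ lowers the dimension by at least two, the result follows by induction. So assume that, for every unit $v$, the functions vanishing on $F_0(v)$ form a line. There are then exactly two functions $\pm\psi\in\mathcal M$ with $\|\psi(P)\|=\|Pv\|$ for all $P$.

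The set of such pairs $(v,\psi)$ is closed. It is bounded, since finitely many evaluations determine an element of $\mathcal M$. Hence $\{\psi,-\psi\}$ depends continuously on $v$, and it is the same for $v$ and $-v$. We may therefore make a continuous choice $\psi=\beta(v)$ on the whole sphere which is either odd or even. For $n\ge3$ this follows from simple connectivity. For $n=2$, make the choice on a closed half circle and extend it with the sign that relates its end values.

*Case 1. $\beta$ is odd.* Let $\Sigma=\{\psi\in\mathcal M:\psi(I)=0\}$. It contains all terms of the sums of squares for $\|(I-P)w\|^2$. Lemma 3.3, applied on $\mathcal G_{1,n-1}$, gives $\dim\Sigma\ge n$. As $\|\beta(v)(I)\|=1$, the odd continuous map from the unit sphere to $\mathcal M/\Sigma$ induced by $\beta$ has no zero. The Borsuk–Ulam theorem gives $\dim\mathcal M/\Sigma\ge n$.

*Case 2. $\beta$ is even.* Take an orthonormal basis $v_1,\dots,v_n$ with $v_1$ regular. Near $v_1$, the map $\beta$ agrees up to a fixed sign with the map of Lemma 3.4, so it has a derivative $B$ at $v_1$. Let $K_i=F_0(v_1)\cap\dots\cap F_0(v_i)$.

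For $2\le i\le n$, consider on $K_{i-1}$ the functions

$$\psi_\theta=\frac{\beta(\cos\theta\,v_1+\sin\theta\,v_i)}{\sin\theta},\qquad0<\theta<\pi.$$

Each satisfies $\|\psi_\theta(P)\|=\|Pv_i\|$ on $K_{i-1}$, so it is nonzero and vanishes on $K_i$. Since $\beta(v_1)$ vanishes on $K_{i-1}$, we have $\psi_\theta\to Bv_i$ as $\theta\to0$. Since $\beta$ is even, $\psi_\theta\to-Bv_i$ as $\theta\to\pi$.

If restriction from $K_{i-1}$ to $K_i$ lowered the dimension by only one, the path $\psi_\theta$ could take at most two values. It would then be constant and nonzero, which contradicts these limits. So each of these $n-1$ restrictions lowers the dimension by at least two.

The restriction to $K_1$ lowers it by one, and on $K_n=\{0\}$ the dimension is $\rho(0)\ge1$. Altogether $\dim\mathcal M\ge1+2(n-1)+1=2n$. ∎

**Theorem 4.2** *For every $n\ge1$, $s(\Theta_n)=s(g_1)=s(g_n)=2n$. The spectral norm and the nuclear norm on $\mathbf R^{n\times n}$, and their unit balls, also have least order $2n$.*

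**Proof:** Lemmas 3.1 and 4.1 give $s(\Theta_n)\ge2n$. The unit ball of $g_1$ is $2\Theta_n-I$, and the unit ball of $g_n$ is its polar. Each is a section of the corresponding unit ball in $\mathbf R^{n\times n}$, and each unit ball is a section of its epigraph. All the lower bounds follow.

For the upper bounds it suffices to treat the two epigraphs over $\mathbf R^{n\times n}$. The spectral norm and the nuclear norm of $A$ are at most $t$ exactly when, respectively,

$$\begin{bmatrix}tI&A\\A^T&tI\end{bmatrix}\ge0,\qquad\text{and}\qquad\exists\,Y,Z:\ \begin{bmatrix}Y&A\\A^T&Z\end{bmatrix}\ge0,\quad\mathrm{tr}(Y)+\mathrm{tr}(Z)=2t.$$

For the second formula see Fazel, Hindi and Boyd (2001). ∎

### 4.2 Intermediate sums

Overton and Womersley (1993) showed that $g_\kappa$ is the support function of

$$\Psi_{n,\kappa}=\{U-V:\ 0\le U\le I,\ 0\le V\le I,\ \mathrm{tr}(U)+\mathrm{tr}(V)=\kappa\}.$$

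This description has order $4n$. An elementary modification of (1.2) gives order $3n$, and Section 3 gives a lower bound.

**Corollary 4.3** *For $1\le\kappa\le n-1$,*

$$s(\Phi_{n,\kappa})\le s(\Psi_{n,\kappa})\le s(g_\kappa)\le3n.$$

*In particular, $2n\le s(g_\kappa)\le3n$ under the hypotheses of Theorem 3.9.*

**Proof:** The set $\Phi_{n,\kappa}$ is the section of $\Psi_{n,\kappa}$ on which the trace is $\kappa$. The set $\Psi_{n,\kappa}$ is the polar of the unit ball of $g_\kappa$. This gives the first two inequalities. The third follows from

$$g_\kappa(A)\le t\iff\exists\,Z,\delta:\quad Z\ge0,\quad Z+\delta I\ge A,\quad Z+\delta I\ge-A,\quad\mathrm{tr}(Z)+\kappa\delta=t.$$

To verify this, write $A=\sum_i\mu_iq_iq_i^T$ with orthonormal $q_i$ and $|\mu_1|\ge\dots\ge|\mu_n|$. The conditions on the right give $|\mu_i|\le q_i^TZq_i+\delta$, and summing over $i\le\kappa$ gives $g_\kappa(A)\le t$. Conversely, if $g_\kappa(A)\le t$, take $\delta=|\mu_\kappa|$ and

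$$Z=\sum_{i\le\kappa}(|\mu_i|-\delta)q_iq_i^T+\frac{t-g_\kappa(A)}{n}\,I.\qquad ∎$$

**Remark:** We do not know whether the order $3n$ is optimal for intermediate values of $\kappa$.
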